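# On the Futility of Dynamics without Point Masses: Convex Classes in Games with Payments

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal contracts for $T$ rounds with an agent whose shocks are i.i.d. from a distribution that only he knows. Balseiro, Kim, and Russo (2021) proved that repeating a single-round mechanism minimizes worst-case regret in a broad family of games, provided that the class of possible distributions contains every point mass. We replace this requirement by convexity of the class. We consider games with unrestricted payments, ex-ante participation, compact shock and allocation spaces, and continuous utilities. The benchmark is any bounded concave function of the distribution, which includes the known-distribution optimum when the principal's utility does not depend directly on the shock. For every convex class and every $T$, the minimax regret is exactly $T$ times the single-round minimax regret. It is attained by letting the agent choose once from a menu of single-round mechanisms and repeating his choice. We also express the minimax regret as a limit of concave programs over paths of distributions, and evaluate it for dynamic selling when the value distribution on $[0,1]$ lies in a confidence band. Examples show that none of convexity, concavity, and payments can simply be dropped.

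## 1 Introduction

A platform that sells repeatedly to one advertiser may hope to learn his value distribution and adjust its prices. A patient advertiser anticipates this and distorts his behavior. Balseiro, Kim, and Russo (2021), henceforth BKR, showed that this response can remove the entire worst-case benefit of a long relationship. Their Theorem 1 says that the $T$-round minimax regret is $T$ times that of a single-round problem. It assumes that the class $\mathcal F$ of possible distributions contains all point masses, and that the optimal performance under a known distribution satisfies $\mathrm{OPT}(F,T)\le \mathbb E_{\theta\sim F}[\mathrm{OPT}(\delta_\theta,T)]$.

Point masses drive the proof, because an agent whose shock never changes faces what is in effect a single decision. But a principal who knows a moment of the distribution, a bound on its density, or a confidence band can usually rule out most point masses. Dynamic mechanisms then have an additional tool: they can ask for the distribution and check later reports against it. This paper asks whether that tool lowers the minimax regret.

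### 1.1 Contributions

We study games with payments, compact spaces, and continuous utilities. Our main result, Theorem 1, shows that dynamics remain futile for **every convex class** $\mathcal F$ and every bounded concave benchmark. The identity $\mathrm{Regret}(T)=T\cdot\mathrm{Regret}(1)$ holds at each finite horizon, and one menu of repeated single-round mechanisms is optimal for all horizons. Convex classes include moment sets, Wasserstein and $f$-divergence balls, contamination neighborhoods, and confidence bands. They need not contain any point mass.

Under BKR's assumptions, all classes have the same minimax regret as the full simplex $\Delta(\Theta)$. For private-value games in our setting, we thus extend their result, with the same notion of regret, from this one convex class to all convex classes. On the full simplex our menu collapses to their single mechanism (Corollary 1). The two theorems are not nested in full, since theirs also covers some games without payments and benchmarks that are not concave.

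Theorem 2 shows that the worst case is approached by priors supported on a single path of distributions. For finite private-value games and polyhedral classes, this gives a linear program of polynomial size that approximates the minimax regret (Corollary 2). Section 4 solves the selling problem for confidence bands, and Section 5 examines the assumptions.

### 1.2 Related Work

*False dynamics.* Baron and Besanko (1984) showed that repetition is optimal under commitment when the agent's type is constant. Amin et al. (2013) proved that regret is linear against a patient buyer, and Zuo (2026) studies the role of menus in repeated pricing against a strategic buyer. The closest result without point masses is Proposition 5 of BKR. Using the relaxation of Kakade et al. (2013), it solves the selling problem for a one-parameter scale family by screening once and repeating. We know of no earlier result of this kind for general convex classes.

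*Linking and sequential screening.* Jackson and Sonnenschein (2007) showed that checking the frequencies of reports relaxes incentive constraints. Our counterexamples use their idea. The constraints of our single-round problem are those of Courty and Li (2000). Sanguanmoo (2027) studies a robust version of their model, with a single purchase and a known marginal distribution of values.

*Techniques.* We describe mechanisms by utility profiles, as in Rochet (1987), and work with continuation utilities, as in Spear and Srivastava (1987). Our geometric priors along paths are relatives of the worst-case distributions of Bergemann and Schlag (2008) and Carroll (2017). The error bound in Theorem 2 uses the profit-sharing argument found in Balcan et al. (2008) and Madarász and Prat (2017). Carroll (2012) showed that exact local incentive constraints imply global ones on convex type spaces. That result does not apply here, because our local constraints hold only to first order. We instead construct a new menu by dynamic programming.

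## 2 Model

**The game.** The shock space $\Theta$ and the allocation space $X$ are compact metric spaces. An outcome is an allocation $x\in X$ and a payment $p\in\mathbb R$. Under shock $\theta$, the principal obtains $u(\theta,x)+p$ and the agent obtains $v(\theta,x)-p$. The functions $u$ and $v$ are continuous, and we extend them linearly to lotteries $x\in\Delta(X)$. A no-interaction allocation $\emptyset\in X$ satisfies $v(\cdot,\emptyset)=0$. The game has *private values* if $u$ does not depend on $\theta$. We write $C=\max|v|$ and $\langle F,g\rangle=\int g\,dF$.

**Dynamic mechanisms.** The timing follows BKR. The agent knows a distribution $F$, and the principal knows only that $F\in\mathcal F\subseteq\Delta(\Theta)$. In Round 0 the agent sends a message. If it is QUIT, the outcome is $(\emptyset,0)$ in all rounds. Otherwise he is bound by the mechanism. In Round $t=1,\dots,T$, he privately observes an independent shock $\theta_t\sim F$ and sends a message. An outcome is then drawn as a function of the messages and outcomes so far. Utilities add across rounds.

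A dynamic mechanism $A$ specifies the message spaces, a decision rule to which the principal commits, and a recommended strategy for each $F$. Rules and strategies are measurable, and we admit only strategies under which payments are integrable. The mechanism is *incentive compatible* if each recommended strategy is optimal for the agent. Let $\mathcal A$ be the set of such mechanisms.

**Regret.** Given a per-round benchmark $B:\mathcal F\to\mathbb R$, define

$$\mathrm{Regret}(A,F,T)=T\cdot B(F)-\mathrm{PrincipalUtility}(A,F,T),$$

$$\mathrm{Regret}(T)=\inf_{A\in\mathcal A}\sup_{F\in\mathcal F}\mathrm{Regret}(A,F,T).$$

**Assumption 1.** *The class $\mathcal F$ is nonempty and convex.*

**Assumption 2.** *The benchmark $B$ is bounded and concave.*

The leading example is the first-best surplus $\bar u(F)=\mathbb E_{\theta\sim F}[\max_x (u+v)(\theta,x)]$, which is linear in $F$. With private values, $\mathrm{OPT}(F,T)=T\bar u(F)$, so $B=\bar u$ gives exactly the regret of BKR. Indeed, the agent can quit, so the principal earns at most $T\bar u(F)$. If she knows $F$, she earns this amount by letting him choose any $x$ at price $\bar u(F)-u(x)$ in each round. Other examples are $B=c\bar u$ for a constant $c$, which captures multiplicative guarantees, and $B=0$, which gives the maximin objective.

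## 3 Optimality of Static Menus

### 3.1 Single-Round Problem

For a function $g:\Theta\to\mathbb R$, let

$$\partial g(\theta)=\{x\in\Delta(X):\ g(\theta')\ge g(\theta)+v(\theta',x)-v(\theta,x)\ \text{ for all }\theta'\}.$$

Let $\mathcal G$ be the set of functions $g$ with $\partial g(\theta)$ nonempty for all $\theta$. For $g\in\mathcal G$, define

$$w_g(\theta)=\max_{x\in\partial g(\theta)}(u+v)(\theta,x),$$

and let $x_g(\theta)$ be a maximizer. The single-round direct mechanism $S^g$ answers the report $\theta$ with the lottery $x_g(\theta)$ and the payment $v(\theta,x_g(\theta))-g(\theta)$. Truthful reporting is optimal under $S^g$. It gives the agent $g(\theta)$ and the principal $w_g(\theta)-g(\theta)$.

Write

$$\ell(F,g)=B(F)-\langle F,w_g\rangle,\qquad K=\sup|B|+\max|u+v|.$$

Then $|\ell|\le K$, and adding a constant to $g$ leaves $\ell$ unchanged. The single-round problem is to choose a family $M=(g_F)_{F\in\mathcal F}$ in $\mathcal G$:

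$$
\begin{aligned}
R=\inf_{M}\ \sup_{F\in\mathcal F}\ &\{\ell(F,g_F)+\langle F,g_F\rangle\}\\
\text{s.t. }\ &\langle F,g_F\rangle\ge\langle F,g_{F'}\rangle\quad\forall F,F'\in\mathcal F, &&\text{(IC)}\\
&\langle F,g_F\rangle\ge0\quad\forall F\in\mathcal F. &&\text{(IR)}
\end{aligned}
\tag{1}
$$

A *menu* is a feasible family with finite objective. The family $g_F\equiv0$ is a menu, and $|R|\le K$.

**Lemma 1.** *Let $B$ be bounded.*

1. *The set $\mathcal G$ is a closed convex subset of $C(\Theta)$, and its closed bounded subsets are compact. Every $g\in\mathcal G$ satisfies $\max g-\min g\le2C$.*
2. *For each $F$, the function $\ell(F,\cdot)$ is convex and lower semicontinuous. The maximizer $x_g(\theta)$ can be chosen Borel in $(g,\theta)$.*
3. *Suppose that for every $\epsilon>0$, some family violates (IC) and (IR) by at most $\epsilon$ and has objective at most $r+\epsilon$. Then some menu has objective at most $r$.*

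A menu $M$ is uniformly bounded, so its closure is compact. It defines the *static menu mechanism* $M^{\times T}$. In Round 0 the agent quits or selects $g$ from the closure, and $S^g$ is then run in every round. An agent with $F\in\mathcal F$ is recommended to select $g_F$, and any other agent to make a best choice. All are recommended to report shocks truthfully.

### 3.2 Main Result

**Theorem 1.** *In the model of Section 2, suppose Assumptions 1 and 2 hold.*

1. *For every $T\ge1$,*
$$\mathrm{Regret}(T)=T\cdot R=T\cdot\mathrm{Regret}(1).$$
2. *Problem (1) has an optimal solution. For every optimal $M$ and every $T$, the mechanism $M^{\times T}$ is incentive compatible and attains $\mathrm{Regret}(T)$.*
3. *Let $M$ be optimal. Let the shocks follow any exogenous process whose law the agent knows and whose average marginal $\bar F=\frac1T\sum_t\mathrm{Law}(\theta_t)$ lies in $\mathcal F$. Under $M^{\times T}$, selecting $g_{\bar F}$ and reporting truthfully is optimal, and gives the principal at least $T(B(\bar F)-R)$.*

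Thus no report made after Round 0 needs to affect any later round. By Part 3, knowing that the shocks are i.i.d. does not improve the principal's guarantee.

On the full simplex, the initial choice is unnecessary as well.

**Corollary 1.** *If $\mathcal F=\Delta(\Theta)$ and $B=\bar u$, then some optimal menu consists of one function $g\ge0$, and*

$$R=\min_{g\in\mathcal G,\ g\ge0}\ \sup_{\theta}\{\bar u(\delta_\theta)-w_g(\theta)+g(\theta)\}.$$

With private values, this is the single-round problem of BKR. For smaller classes, a mechanism with $g\ge0$ need not be optimal, as Section 4 illustrates.

### 3.3 Nature's Problem

Fix $\alpha\in(0,1)$ and write $\beta=1-\alpha$. A *path* is a sequence $\mathbf F=(F_0,F_1,\dots)$ in $\mathcal F$. Define

$$L_\alpha(F,F')=\min_{g\in\mathcal G}\{\alpha\,\ell(F,g)+\beta\langle F'-F,g\rangle\},$$

$$J_\alpha(\mathbf F)=\sum_{k\ge0}\beta^kL_\alpha(F_k,F_{k+1}),\qquad \rho_\alpha=\sup_{\mathbf F}J_\alpha(\mathbf F).$$

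The index $k$ labels types of the agent, not rounds. The quantity $J_\alpha$ is a Lagrangian bound on expected regret when nature draws $F_k$ with probability $\alpha\beta^k$. It uses only the constraints that $F_0$ participates and that $F_{k+1}$ does not imitate $F_k$. Under Assumptions 1 and 2, $L_\alpha$ is a minimum of jointly concave functions, so $\rho_\alpha$ is the value of a concave program.

**Theorem 2.** *Under Assumptions 1 and 2, $\rho_\alpha\le R$ for every $\alpha$, and $\lim_{\alpha\downarrow0}\rho_\alpha=R$. With private values,*

$$R\le\rho_\alpha+\alpha(\sup B-\inf B).$$

Problem (1) generally has a continuum of types even in a finite game. Theorem 2 avoids discretizing them.

**Corollary 2.** *Suppose that $\Theta$ and $X$ are finite, values are private, $B=\bar u$, and $\mathcal F$ is a nonempty polytope given by $m$ inequalities. For $0<\epsilon<K$, there is a linear program with*

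$$O\Big(\tfrac K\epsilon\log\tfrac{4K}\epsilon\cdot\big(|\Theta|^2+|\Theta||X|+m\big)\Big)$$

*variables and constraints whose value lies in $[R-\epsilon,R]$.*

### 3.4 Proof Outline for Theorem 1

The proof compares both problems with $\rho_\alpha$. We first show that near any one distribution, a dynamic mechanism provides the incentives of a single-round mechanism, up to second order. For $F'\ll F$, let $\|F'-F\|=\int|dF'/dF-1|\,dF$.

**Lemma 2.** *Let $A\in\mathcal A$, and let $T\cdot U(F)$ be the agent's utility under $F$. For each $F\in\mathcal F$ there is $g\in\mathcal G$ such that:*

1. *$\langle F,g\rangle=U(F)$ and $\ell(F,g)+U(F)\le\mathrm{Regret}(A,F,T)/T$.*
2. *If $F'\in\mathcal F$ has a bounded density with respect to $F$ and $\|F'-F\|\le1$, then*
$$U(F')\ge\langle F',g\rangle-2^{T+1}C\,\|F'-F\|^2.$$

Second, convexity lets nature smooth any path into one with short steps at little cost. Along the smoothed path, the quadratic errors are negligible.

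**Lemma 3.** *Under Assumptions 1 and 2, $\mathrm{Regret}(T)\ge T\cdot\limsup_{\alpha\downarrow0}\rho_\alpha$ for every $T$.*

Third, the value function of nature's problem is concave. Its negative, shifted by a constant, can therefore serve as the agent's utility from a menu.

**Lemma 4.** *Under Assumptions 1 and 2, some menu has objective at most $\liminf_{\alpha\downarrow0}\rho_\alpha$.*

All results of this section are proved in Appendix A.

## 4 Application: Dynamic Selling with a Confidence Band

A seller has one item per round. Let $\Theta=[0,1]$, $X=\{0,1\}$, $v(\theta,x)=\theta x$, $u=0$, and $B(F)=\bar u(F)=\mathbb E_F[\theta]$. Write $Q_F$ for the quantile function of $F$. Given quantile functions $a\le b$ of two distributions on $[0,1]$, let

$$\mathcal F=\{F:\ a\le Q_F\le b\}.$$

Equivalently, the distribution function of $F$ lies between two given distribution functions, so $\mathcal F$ is convex. Let $\mathcal Y$ be the set of nondecreasing functions $y:(0,1)\to[0,1]$.

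**Proposition 1.** *For every such band and every $T$,*

$$\mathrm{Regret}(T)=T\cdot\min_{y\in\mathcal Y}\int_0^1\big(b(z)e^{y(z)-1}-a(z)y(z)\big)\,dz.$$

Appendix B constructs an optimal menu. Each entry consists of a fee and a price schedule for the probability of receiving the item.

If $b>0$ and $a/b$ is nondecreasing, the pointwise minimizer $y=(1+\ln(a/b))^+$ belongs to $\mathcal Y$. Then

$$R=\int_0^1\mu(z)\ln\frac{b(z)}{\mu(z)}\,dz,\qquad \mu=\max\{a,b/e\}.$$

Taking $a\equiv0$ and $b\equiv1$ recovers the value $1/e$ of Bergemann and Schlag (2008) and BKR.

The band $a(z)=z/e$, $b(z)=z$ contains no point mass, and has $R=1/(2e)\approx0.184$. A repeated mechanism with $g\ge0$ earns at most $1/4$ per round from the uniform distribution (Myerson 1981). Its worst-case regret on this band is therefore at least $1/4$ per round.

## 5 Role of the Assumptions

Without any one of our three main hypotheses, linking rounds can help already at $T=2$.

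**Proposition 2.** *In each of the following cases, there is a finite game in which a two-round mechanism has strictly smaller worst-case regret than every static menu mechanism.*

1. *Values are private and $B=\bar u$, but $\mathcal F$ is not convex.*
2. *Values are private and $\mathcal F$ is convex, but the bounded benchmark $B$ is not concave.*
3. *Assumptions 1 and 2 hold, but payments are not available.*

The examples are in Appendix C. The first shows why convexity matters. A cap on total consumption can deter imitation by a distant distribution. In a convex class, the distant distribution is connected to its target by a chain of nearby ones, and information rents accumulate along the chain despite the cap.

## 6 Conclusion

In compact, continuous games with payments and a bounded concave benchmark, the futility of dynamics does not depend on degenerate distributions. Convexity of the class suffices, once the agent may choose among single-round mechanisms at the outset. We leave open the case of several agents. We also leave open the benchmark $\mathrm{OPT}(F,T)$ on general convex classes when $u$ depends on the shock and this benchmark is not concave.

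## A Missing Proofs from Section 3

### A.1 Proof of Theorem 1

Consider a menu $M$ with objective $r$, and an exogenous shock process with average marginal $\bar F$. After selecting $g$, the agent obtains at most $g(\theta_t)$ in expectation in Round $t$, given his information. Truthful reporting attains this bound. Selecting $g$ is therefore worth $T\langle\bar F,g\rangle$, and a best choice exists by compactness.

If $\bar F\in\mathcal F$, then (IC) and (IR) show that $g_{\bar F}$ is a best choice. The principal obtains

$$T\langle\bar F,w_{g_{\bar F}}-g_{\bar F}\rangle\ge T(B(\bar F)-r).\tag{A-1}$$

**Parts 1) and 2):** Applied to i.i.d. shocks, this argument shows that $M^{\times T}$ is incentive compatible and has worst-case regret at most $Tr$. Hence $\mathrm{Regret}(T)\le TR$. Let $r^*$ be the objective of the menu in Lemma 4. By Lemmas 3 and 4,

$$R\le r^*\le\liminf_{\alpha\downarrow0}\rho_\alpha\le\limsup_{\alpha\downarrow0}\rho_\alpha\le\frac{\mathrm{Regret}(T)}T\le R.\tag{A-2}$$

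Equality holds throughout for every $T$, including $T=1$. Both parts follow.

**Part 3):** Apply (A-1) with $r=R$. $\square$

### A.2 Proof of Lemma 1

**Part 1):** For $g\in\mathcal G$, the definition of $\partial g$ gives

$$|g(\theta)-g(\theta')|\le\max_{x\in X}|v(\theta,x)-v(\theta',x)|.$$

So $\mathcal G$ is equicontinuous, and $\max g-\min g\le2C$. The set $\Gamma=\{(g,\theta,x):x\in\partial g(\theta)\}$ is closed in $C(\Theta)\times\Theta\times\Delta(X)$. Since $\Delta(X)$ is weakly compact, $\mathcal G$ is closed. The compactness claim follows from the Arzelà–Ascoli theorem. Finally, for $\lambda\in[0,1]$,

$$\lambda\,\partial g(\theta)+(1-\lambda)\,\partial g'(\theta)\subseteq\partial\big(\lambda g+(1-\lambda)g'\big)(\theta),$$

so $\mathcal G$ is convex.

**Part 2):** The last inclusion shows that $w_g(\theta)$ is concave in $g$. Since $\Gamma$ is closed and $\Delta(X)$ is compact, $w_g(\theta)$ is upper semicontinuous in $(g,\theta)$. It is bounded, so Fatou's lemma shows that $\langle F,w_g\rangle$ is upper semicontinuous in $g$.

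For the selection, we use Proposition 7.33 of Bertsekas and Shreve (1978). It states that an upper semicontinuous function on a closed subset of $Y\times Y'$, with $Y$ metrizable and $Y'$ compact metrizable, has a Borel selection of maximizers over its nonempty sections. Take $Y=\mathcal G\times\Theta$ and $Y'=\Delta(X)$.

**Part 3):** For $\epsilon\le1$, the families in question satisfy $-1\le\langle F,g_F\rangle\le r+1+K$. By Part 1, all their members lie in one compact set $\mathcal K\subset\mathcal G$. By Part 2, the families that qualify for a given $\epsilon$ form a closed subset of the compact product $\mathcal K^{\mathcal F}$. These subsets are nonempty and nested, so they have a common point. That point is the required menu. $\square$

### A.3 Additional Materials for Section 3.4

We use two observations. First, let $O\subset\Delta(X)\times\mathbb R$ be nonempty and compact. Then

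$$g(\theta)=\max_{(x,p)\in O}\{v(\theta,x)-p\}\tag{A-3}$$

belongs to $\mathcal G$, because every maximizer $(x,p)$ at $\theta$ has $x\in\partial g(\theta)$.

Second, $-\alpha K-2C\le L_\alpha\le\alpha K$, where the upper bound follows by taking $g=0$. So every path has $J_\alpha\le K$. A constant path at $F$ has $J_\alpha=\min_g\ell(F,g)\ge-K$. Hence $|\rho_\alpha|\le K$. Also, *freezing* a path at step $n$, which means replacing $F_k$ by $F_n$ for all $k>n$, lowers $J_\alpha$ by at most $2K\beta^n$.

#### A.3.1 Proof of Lemma 2

Fix $F$ and its recommended strategy. The outcome of Round $t$ is a function of $\theta_{1:t}$ and of the two parties' random seeds, which are independent of the shocks. Averaging over the seeds gives a lottery $x_t(\theta_{1:t})$ and an integrable payment $p_t(\theta_{1:t})$. With expectations taken under $F$, define

$$f=\sum_{t=1}^T\big[v(\theta_t,x_t(\theta_{1:t}))-p_t(\theta_{1:t})\big],\qquad f_t=\mathbb E[f\mid\theta_{1:t}],\qquad D_t=f_t-f_{t-1}.$$

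Then $f_0=T\cdot U(F)$ and $f_T=f$.

**Step 1 (One-round deviations).** Write $h=\theta_{1:t-1}$. We claim that for $F^{t+1}$-almost every $(h,\theta,\theta')$,

$$D_t(h,\theta)\ge D_t(h,\theta')+v(\theta,x_t(h,\theta'))-v(\theta',x_t(h,\theta')).\tag{A-4}$$

Let $E$ be the set where (A-4) fails, and consider the following deviation. In Round $t$, the agent privately draws $\theta'\sim F$. If $(h,\theta_t,\theta')\in E$, he acts in this and all later rounds as if $\theta_t$ had been $\theta'$. Otherwise he follows the recommendation.

The law of the pretended shock sequence is at most $2F^T$, so payments remain integrable. The expected gain is the integral over $E$ of the right side of (A-4) minus the left side. Incentive compatibility therefore forces $E$ to be null.

By (A-4), $D_t(h,\theta)\ge D_t(h,\theta')-2C$ almost everywhere. Since $D_t(h,\cdot)$ has mean zero, integrating over $\theta'$ and then separately over $\theta$ gives $|D_t|\le2C$ almost everywhere. We choose versions that satisfy this bound everywhere. In particular, $|f-f_0|\le2CT$ almost surely.

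**Step 2 (The single-round mechanism).** Define

$$\hat g(\theta)=U(F)+\frac1T\sum_t\mathbb E_h[D_t(h,\theta)],\qquad \hat x(\theta)=\frac1T\sum_t\mathbb E_h[x_t(h,\theta)],$$

and $\hat p(\theta)=v(\theta,\hat x(\theta))-\hat g(\theta)$. Averaging (A-4) over $h$ and $t$ gives

$$\hat g(\theta)\ge v(\theta,\hat x(\theta'))-\hat p(\theta')\quad\text{for }F^2\text{-almost every }(\theta,\theta').$$

Let $O$ be the support of the law of $(\hat x(\theta'),\hat p(\theta'))$ under $\theta'\sim F$. It is compact because $\hat p$ is bounded. Define $g\in\mathcal G$ by (A-3).

For almost every $\theta$, the closed set $\{(x,p):v(\theta,x)-p\le\hat g(\theta)\}$ has full measure under this law. It therefore contains $O$, so $g(\theta)\le\hat g(\theta)$. For almost every $\theta$ we also have $(\hat x(\theta),\hat p(\theta))\in O$, and this pair gives utility $\hat g(\theta)$. Hence

$$g(\theta)=\hat g(\theta)\quad\text{and}\quad\hat x(\theta)\in\partial g(\theta)\qquad\text{for }F\text{-almost every }\theta.$$

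It follows that $\langle F,g\rangle=U(F)$. Since $\theta_t$ is independent of $h$, the two parties' expected utilities sum to

$$T\int(u+v)(\theta,\hat x(\theta))\,dF(\theta)\le T\langle F,w_g\rangle.$$

This proves Part 1.

**Step 3 (Nearby distributions).** Let $\psi=dF'/dF-1$ and $d=\|F'-F\|\le1$. An agent with distribution $F'$ may use the strategy recommended for $F$. Payments are integrable because $\psi$ is bounded. Thus

$$T\cdot U(F')\ge\mathbb E\Big[f\prod_t(1+\psi(\theta_t))\Big]=f_0+\mathbb E\Big[(f-f_0)\prod_t(1+\psi(\theta_t))\Big].$$

Expand the last product. The constant term contributes zero. Since $\psi(\theta_t)$ has mean zero and is independent of $f_{t-1}$, the linear terms contribute

$$\sum_t\mathbb E[D_t\,\psi(\theta_t)]=T\langle F'-F,\hat g\rangle=T\langle F'-F,g\rangle.$$

The last equality uses $F'\ll F$. By independence, the remaining terms have total absolute value at most

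$$2CT\sum_{j\ge2}\binom Tjd^j\le 2^{T+1}CTd^2.$$

Dividing by $T$ proves Part 2. $\square$

#### A.3.2 Proof of Lemma 3

Fix $A\in\mathcal A$ with $r=\sup_F\mathrm{Regret}(A,F,T)/T$ finite. The option to quit and Lemma 2 give $0\le U\le r+K$ on $\mathcal F$. Let $\eta=\alpha^{2/3}$ and $\gamma=1-\eta$, with $\alpha$ small enough that $\eta\le1/2$.

**Step 1 (Smoothing).** Let $\mathbf F$ be an eventually constant path, and set

$$G_k=\eta\sum_{j\ge0}\gamma^jF_{k+j}.$$

Each $G_k$ is a convex combination of finitely many members of $\mathcal F$, so $\mathbf G$ is a path. The identity $G_k=\eta F_k+\gamma G_{k+1}$ gives

$$G_{k+1}\le G_k/\gamma,\qquad\|G_{k+1}-G_k\|\le2\eta.\tag{A-5}$$

The function $N=\alpha K-L_\alpha$ is nonnegative and jointly convex. Jensen's inequality for finite mixtures yields

$$
\begin{aligned}
K-J_\alpha(\mathbf G)=\sum_{k}\beta^kN(G_k,G_{k+1})
&\le\sum_{i}\beta^iN(F_i,F_{i+1})\cdot\eta\sum_{j=0}^{i}(\gamma/\beta)^j\\
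&\le\frac{\eta}{\eta-\alpha}\big(K-J_\alpha(\mathbf F)\big).
\end{aligned}
\tag{A-6}
$$

**Step 2 (Telescoping).** Let $\kappa=2^{T+3}C$. In the definition of $L_\alpha(G_k,G_{k+1})$, use the function $g$ that Lemma 2 provides at $G_k$. By (A-5),

$$
\begin{aligned}
L_\alpha(G_k,G_{k+1})&\le\alpha\big(r-U(G_k)\big)+\beta\big(U(G_{k+1})-U(G_k)\big)+\kappa\eta^2\\
&=\alpha r+\beta U(G_{k+1})-U(G_k)+\kappa\eta^2.
\end{aligned}
\tag{A-7}
$$

Multiply by $\beta^k$ and sum. Since $U$ is bounded and nonnegative, $J_\alpha(\mathbf G)\le r+\kappa\eta^2/\alpha$.

**Step 3 (The limit).** By the bound on freezing, eventually constant paths approach the value $\rho_\alpha$. Combining Step 2 with (A-6) gives

$$K-r-\kappa\alpha^{1/3}\le\frac{K-\rho_\alpha}{1-\alpha^{1/3}}.$$

Letting $\alpha\downarrow0$ with $T$ fixed, we obtain $r\ge\limsup_{\alpha\downarrow0}\rho_\alpha$. $\square$

#### A.3.3 Proof of Lemma 4

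Fix $\alpha$, and let $V(F)$ be the supremum of $J_\alpha$ over paths that start at $F$. Then $|V|\le K$ and $\sup V=\rho_\alpha$. Mixing two paths term by term shows that $V$ is concave. Prepending $F$ to a path that starts at $F'$ shows that

$$V(F)\ge\sup_{F'\in\mathcal F}\ \min_{g\in\mathcal G}\ \{\alpha\ell(F,g)+\beta\langle F'-F,g\rangle+\beta V(F')\}.\tag{A-8}$$

We use the minimax theorem of Fan (1953) in the following form. Suppose a real function is convex and lower semicontinuous in a variable ranging over a compact convex set, and concave in a second variable ranging over any convex set. Then the minimum over the first variable and the supremum over the second can be interchanged.

The expression in (A-8) is unchanged when a constant is added to $g$. We may therefore restrict $g$ to vanish at a fixed shock, which gives a compact convex set by Lemma 1. So there is one $g_F\in\mathcal G$ for which the expression is at most $V(F)$ for all $F'$.

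Let $W=\rho_\alpha-V\ge0$. Add a constant to $g_F$ so that

$$\sup_{F'\in\mathcal F}\{\langle F',g_F\rangle-W(F')\}=0.\tag{A-9}$$

Taking the supremum over $F'$ gives $\rho_\alpha-W(F)\ge\alpha\ell(F,g_F)-\beta\langle F,g_F\rangle+\beta\rho_\alpha$. With $e_F=W(F)-\langle F,g_F\rangle$, this reads

$$\alpha\big[\ell(F,g_F)+\langle F,g_F\rangle\big]+e_F\le\alpha\rho_\alpha.\tag{A-10}$$

By (A-9), $e_F\ge0$. So the family $(g_F)$ has objective at most $\rho_\alpha$. Substituting $\langle F,g_F\rangle=W(F)-e_F$ into (A-10) also gives

$$\beta e_F\le\alpha\big(\rho_\alpha-\ell(F,g_F)-W(F)\big)\le2K\alpha.$$

Using (A-9) for $g_{F'}$, we conclude that for all $F,F'\in\mathcal F$,

$$\langle F,g_F\rangle\ge W(F)-\frac{2K\alpha}\beta\ge\max\{0,\langle F,g_{F'}\rangle\}-\frac{2K\alpha}\beta.$$

Thus (IC) and (IR) are violated by at most $2K\alpha/\beta$. Let $\alpha\downarrow0$ along a sequence that attains $\liminf\rho_\alpha$, and apply Part 3 of Lemma 1. $\square$

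### A.4 Proof of Theorem 2

The limit follows from (A-2). For an optimal menu, set $U(F)=\langle F,g_F\rangle$. By (IC), inequality (A-7) holds along every path with $r=R$ and no error term. Telescoping gives $\rho_\alpha\le R$.

Now assume private values, and take the family $(g_F)$ satisfying (A-9) and (A-10). Let $O_F$ be the closure of the set of lottery–payment pairs used by $S^{g_F}$. Every $(x,p)\in O_F$ satisfies $v(\theta,x)-p\le g_F(\theta)$ for all $\theta$.

Let $s=\alpha(\rho_\alpha-\inf B)$, and replace each payment $p$ by $p-\alpha(p+u(x))-s$. The resulting utility profile is

$$\tilde g_F(\theta)=\max_{(x,p)\in O_F}\{v(\theta,x)-p+\alpha(p+u(x))\}+s.$$

It belongs to $\mathcal G$ by (A-3). The agent may keep his original choice, so (A-10) gives

$$\langle F,\tilde g_F\rangle\ge\big\langle F,\,g_F+\alpha(w_{g_F}-g_F)\big\rangle+s\ge W(F)+\alpha(B(F)-\rho_\alpha)+s\ge0.\tag{A-11}$$

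Fix $\epsilon>0$. Assign to each $F$ a profile $\tilde g=\tilde g_{F'}$ that he weakly prefers to $\tilde g_F$ and that is within $\epsilon$ of his supremum over all the new profiles. This family satisfies (IR), and violates (IC) by at most $\epsilon$.

A maximizer $(x,p)\in O_{F'}$ at shock $\theta$ satisfies $\alpha(p+u(x))\ge\tilde g(\theta)-g_{F'}(\theta)-s$. Since $x\in\partial\tilde g(\theta)$,

$$w_{\tilde g}(\theta)-\tilde g(\theta)\ge\beta(p+u(x))-s\ge\frac\beta\alpha\big(\tilde g(\theta)-g_{F'}(\theta)-s\big)-s.$$

Integrate against $F$, using (A-11) and $\langle F,g_{F'}\rangle\le W(F)$. The principal earns at least $\beta(B(F)-\rho_\alpha)-s$. Her regret is therefore at most $\rho_\alpha+\alpha(B(F)-\inf B)$. Part 3 of Lemma 1 completes the proof. $\square$

### A.5 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Take an optimal menu and set $g(\theta)=g_{\delta_\theta}(\theta)\ge0$. By (IC), $g\ge g_{\delta_\theta}$ everywhere, with equality at $\theta$. Hence $\partial g_{\delta_\theta}(\theta)\subseteq\partial g(\theta)$. It follows that $g\in\mathcal G$ and that $\bar u(\delta_\theta)-w_g(\theta)+g(\theta)\le R$ for all $\theta$.

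Conversely, any single nonnegative $g\in\mathcal G$ forms a menu. By linearity of $\bar u$, its objective is the supremum of this expression over $\theta$. $\square$

*Proof of Corollary 2.* Let $\alpha=\epsilon/(4K)$ and $n=\lceil\alpha^{-1}\ln(1/\alpha)\rceil$. By Theorem 2 and the bound on freezing, the best path frozen at step $n$ has value in $[R-\epsilon,R]$.

The quantity $L_\alpha(F,F')-\alpha\bar u(F)$ is the value of a linear minimization over $g$ and lotteries $x(\theta)\in\partial g(\theta)$. That program has $O(|\Theta|^2+|\Theta||X|)$ variables and constraints. The pair $(F,F')$ enters only its objective coefficients, and does so linearly. Its dual is thus a maximization with constraints jointly linear in the dual variables and $(F,F')$.

Take one dual block for each pair $(F_k,F_{k+1})$ with $k<n$, weighted by $\beta^k$, and one for $(F_n,F_n)$, weighted by $\beta^n/\alpha$. Restore the linear terms $\alpha\bar u(F_k)$, and maximize jointly over the dual variables and $F_0,\dots,F_n\in\mathcal F$. This is the required program. $\square$

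## B Missing Proofs from Section 4

We prove Proposition 1. Integrals are over $z\in(0,1)$ unless indicated otherwise. For a quantile function $Q$ in the band, let

$$\Psi(Q)=\min_{y\in\mathcal Y}\int(be^{y-1}-Qy).$$

The minimum exists by Helly's selection theorem. By Theorem 1, it suffices to show that $R=\Psi(a)$.

We use the following first-order condition. Suppose $y$ attains $\Psi(Q)$, $y_\epsilon\in\mathcal Y$, and $(y_\epsilon-y)/\epsilon\to d$ pointwise and boundedly as $\epsilon\downarrow0$. Then

$$\int d\cdot(Q-be^{y-1})\le0.\tag{B-1}$$

### B.1 Upper Bound

Let $W(F)=\Psi(a)-\Psi(Q_F)$, which is nonnegative on $\mathcal F$. Fix $F\in\mathcal F$, and let $y$ attain $\Psi(Q_F)$. Let $\zeta(s)$ be the length of $\{y<s\}$, and extend $b$ to $[0,1]$ by its limits. Price the probability of sale $q\in[0,1]$ at

$$p_F(q)=p_F(0)+\int_0^qb(\zeta(s))\,e^{s-1}\,ds,$$

where the fee $p_F(0)$ is chosen so that $\int p_F(y)=\int be^{y-1}-\Psi(a)$. Let $g_F(\theta)=\max_q\{\theta q-p_F(q)\}$.

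We have $\zeta(s)\le z$ for $s<y(z)$, and $\zeta(s)\ge z$ for $s>y(z)$. So $q=y(z)$ maximizes $b(z)e^{q-1}-p_F(q)$. For all $F'\in\mathcal F$ and $y'\in\mathcal Y$, it follows that

$$
\begin{aligned}
\int\big(Q_{F'}y'-p_F(y')\big)&=\int\big(Q_{F'}y'-be^{y'-1}\big)+\int\big(be^{y'-1}-p_F(y')\big)\\
&\le-\Psi(Q_{F'})+\Psi(a)=W(F'),
\end{aligned}
$$

with equality at $(F',y')=(F,y)$.

The agent's largest optimal $q$ is nondecreasing in his shock. Hence $\langle F',g_F\rangle\le W(F')$ and $\langle F,g_F\rangle=W(F)$, which give (IC) and (IR). The equality also shows that $y(z)$ is optimal at the shock $Q_F(z)$ for almost every $z$. So the revenue of $S^{g_F}$ under $F$ is at least $\int p_F(y)$.

Apply (B-1) with $y_\epsilon=\min\{y+\epsilon,1\}$, and use $Q_F\le b$ on $\{y=1\}$. This gives $\int be^{y-1}\ge\int Q_F$. The revenue is thus at least $\mathbb E_F[\theta]-\Psi(a)$, and $R\le\Psi(a)$.

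### B.2 Lower Bound

**Step 1 (Optimality conditions).** Let $y$ be a left-continuous minimizer for $\Psi(a)$. Put $D=a-be^{y-1}$ and $Z=\{y=0\}$. We have two facts.

(i) Let $I=Z$, or $I=\{y<c\}$ with $c\in(0,1]$. Then $\int_I d\cdot D\le0$ for every bounded nondecreasing $d\ge0$ on $I$.

(ii) If $\phi\ge0$ is bounded and $y-\epsilon\phi$ is nondecreasing for small $\epsilon>0$, then $\int_{\{y>0\}}\phi D\ge0$.

For (i) with $I=\{y<c\}$, apply (B-1) with $y_\epsilon=\min\{y+\epsilon d,c\}$ on $I$ and $y_\epsilon=y$ elsewhere. For $I=Z$, extend $d$ to the right by its supremum and let $c\downarrow0$. For (ii), take $y_\epsilon=(y-\epsilon\phi)^+$.

**Step 2 (The starting point).** We construct a nondecreasing $\tilde a$ with $a\le\tilde a\le b$ and $\tilde a=a$ off $Z$, such that $\tilde D=\tilde a-be^{y-1}$ satisfies (i) and $\int_Z\tilde D=0$. If $Z$ is empty, take $\tilde a=a$.

Otherwise, let $t_0=\sup_Zb/e$. For $z\notin Z$, the set $(0,z]\setminus Z$ has positive length by left continuity. Fact (ii) with $\phi=\mathbf 1_{(0,z]}$ then gives $a(z)\ge t_0$. So for $t\in[0,t_0]$, the function $a_t=\max\{a,\min\{t,b\}\}$ equals $a$ off $Z$.

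The integral $\int_Z(a_t-b/e)$ is continuous in $t$. It is nonpositive at $t=0$ by (i), and nonnegative at $t=t_0$. Choose a $t$ at which it vanishes, and let $\tilde a=a_t$.

To verify (i) for $\tilde D$, first note that the integral over $I\setminus Z$ is nonpositive, by (i) applied to $d\cdot\mathbf 1\{y>0\}$. Next split $Z$ into three consecutive intervals:

- On $Z_1=Z\cap\{a<t,\ b\le et\}$, we have $\tilde D\ge0$.
- On $Z_2=Z\cap\{a<t,\ b>et\}$, we have $\tilde D\le0$.
- On $Z_3=Z\cap\{a\ge t\}$, we have $\tilde D=D$.

Let $d_1=\sup_{Z_1}d$, or $d_1=0$ if $Z_1$ is empty. Then $\int_Zd\cdot\tilde D=\int_Z(d-d_1)\tilde D$. The last integrand is nonpositive on $Z_1\cup Z_2$. Its integral over $Z_3$ is nonpositive by (i) applied to $(d-d_1)\mathbf 1_{Z_3}$.

**Step 3 (Nature's path).** Let $\tau=1-y$. For $s>0$, define

$$Q_s=\tilde a+(b-\tilde a)\min\Big\{1,\frac{e^s-1}{e^\tau-1}\Big\},$$

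where the minimum is $1$ if $\tau=0$. This function is nondecreasing in both $s$ and $z$, and lies between $a$ and $b$. So the law $F_s$ of $Q_s(z)$ under uniform $z$ belongs to $\mathcal F$. On $I_s=\{\tau>s\}$,

$$Q_s=\chi+(\tilde a-\chi)e^s,\qquad Q_s-\partial_sQ_s=\chi,\qquad\text{where }\chi=\frac{\tilde D}{1-e^{-\tau}}.$$

Take an optimal menu, and let $U(s)=\langle F_s,g_{F_s}\rangle\ge0$. Let $x_s(z)$ be the probability of sale under $S^{g_{F_s}}$ at the shock $Q_s(z)$. Incentive compatibility makes $x_s$ nondecreasing in $z$. The regret bound and (IC) give

$$U(s)+\int(1-x_s)Q_s\le R,\qquad U(s')\ge U(s)+\int x_s(Q_{s'}-Q_s).$$

Hence $U$ is bounded and nondecreasing. By Fatou's lemma, $U'(s)\ge\int_{I_s}x_s\,\partial_sQ_s$ wherever $U'(s)$ exists. For almost every $s$, therefore,

$$R\ge U(s)-U'(s)+\int_{I_s}Q_s-\int_{I_s}x_s\chi\ge U(s)-U'(s)+\int_{I_s}Q_s.$$

The last step applies Step 2 with $d=x_s/(1-e^{-\tau})$, which is bounded and nondecreasing on $I_s$.

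**Step 4 (Integration).** Since $U(s)\ge\int_0^sU'$, we have $\int_0^\infty e^{-s}(U-U')\,ds\ge0$. Integrating the last display against $e^{-s}$ gives

$$R\ge\int_0^1\!\int_0^{\tau(z)}e^{-s}Q_s(z)\,ds\,dz=\int(be^{y-1}-\tilde ay)+\int\phi\tilde D,$$

where $\phi=2-\tau/(1-e^{-\tau})$, with $\phi=1$ at $\tau=0$.

The first term equals $\Psi(a)$, because $\tilde ay=ay$. The weight $\phi$ is a positive Lipschitz function of $y$, so (ii) gives $\int_{\{y>0\}}\phi\tilde D\ge0$. It is constant on $Z$, so $\int_Z\phi\tilde D=0$. Thus $R\ge\Psi(a)$. $\square$

## C Missing Proofs from Section 5

We prove Proposition 2. In each mechanism below, an agent whose behavior is not specified is recommended any best response.

**Part 1):** Consider the selling game with $\Theta=\{0,1,2\}$ and $\mathcal F=\{F_0,\delta_2\}$, where $F_0$ is uniform on $\{0,1\}$. Given a menu, let $g=g_{F_0}$, and let $x$ be its probability of sale at $\theta=1$. Since $g$ is nondecreasing, $g(1)\ge\langle F_0,g\rangle\ge0$. Hence $g(2)\ge g(1)+x\ge x$. The regret is at least $(1-x)/2$ under $F_0$, and at least $x$ under $\delta_2$. Therefore $R\ge1/3$.

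For $T=2$, offer two contracts in Round 0. The first costs $3/8$ and gives, with probability $1/2$, a voucher for one item in a round of the agent's choice. The second costs $27/8$ and gives both items.

Under $F_0$, a voucher is worth $3/4$. The first contract gives utility $0$ and is optimal. Under $\delta_2$, both contracts give utility $5/8$, and we recommend the second. The regrets are $1-3/8$ and $4-27/8$. Both equal $5/8<2/3\le2R$.

**Part 2):** Keep the same game, and let $\mathcal F$ be the segment between $F_0$ and $\delta_2$. Set $B=\bar u$ at the endpoints and $B=0$ elsewhere. The bound $R\ge1/3$ still holds. The two-round mechanism above has nonnegative revenue, so its worst-case regret is still $5/8$.

**Part 3):** Let $\Theta=X=\{0,1\}$, $v(\theta,x)=(1+\theta)x$, and $u(\theta,x)=(2\theta-1)x$. Let $\mathcal F$ contain only the uniform distribution, and let $B=\bar u$. Without payments, an incentive compatible single-round mechanism allocates with the same probability at both shocks. Every static menu therefore gives the principal $0$.

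For $T=2$, give the agent one voucher. Keeping it for Round 2 is worth $3/2$, so he uses it in Round 1 exactly when $\theta_1=1$. The principal obtains $1/2$. $\square$
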